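\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{o_{\Pp}}
\newcommand{\Op}{O_{\Pp}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}

\title{Inverse Probability Weighted Posteriors without a Selection Model:\\ How Big Must the Big Sample Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a Bernstein--von Mises theorem for the inverse probability weighted posterior that needs no model for the density ratio and no smoothness of it. The weights are nonnegative and are learned from the $n$ source observations themselves, together with $m$ target observations. Selection acts through $D$ variables with densities bounded above and below, and the conditional mean of the score has H\"older smoothness $\beta$. For $\beta>D/2$ the posterior has an efficient centre and can be calibrated whatever the relative sample sizes. For $\beta<D/2$ the same holds when $n\ge m^{\kappa+\varepsilon}$, where
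\[
\kappa=1+\frac{D-2\beta}{2\min(\beta,2)}.
\]
This exponent is sharp. Below it, no nonnegative weights computed from the selection variables give a uniformly root-$m$ consistent centre. For $2<\beta<D/2$, $\kappa$ is strictly smaller than the exponent $D/4$ of matching and strictly larger than the exponent $D/(2\beta)$ available to signed weights. Nonnegativity therefore has a polynomial cost in data.
\end{abstract}

\noindent\textbf{Keywords:} generalised Bayes; inverse probability weighting; nonnegative weights; minimax lower bound.

\section{Introduction}

In this article we determine how much biased data an Inverse Probability Weighting (IPW) posterior needs when the form of the bias is unknown. \citet{thomas} correct a Bayesian update on a large sample $X_1,\dots,X_n$ from a source distribution $G$ by raising each likelihood term to a nonnegative weight. The weights are learned with the help of $m$ observations from the target distribution $Q$. Their Theorem~3 gives a Gaussian limit for the posterior and its centre when the ratio $dQ/dG$ is known. Their Theorem~4 treats the centre under estimated weights, with three restrictions: a correct finite-dimensional model for the ratio, an independent training sample, and $n=O(m)$. The last excludes the case $m/n\to0$ that motivates the method, which they leave open.

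We remove all three restrictions. We suppose instead that selection acts through variables $Z\in[0,1]^D$, whose source and target densities are bounded above and below but otherwise arbitrary, and that the conditional mean of the score given $Z$ is $\beta$-H\"older. We construct one vector of nonnegative weights, which depends neither on the statistical model nor on $\beta$. For $m\le n$ and $\beta\le D/2$ it leaves a bias of order
\begin{equation}\label{eq:psi}
\psi_{m,n}=\begin{cases} n^{-\beta/D}, & \beta\le2,\\[2pt] n^{-2/D}\,m^{-(\beta-2)/D}, & \beta>2,\end{cases}
\end{equation}
up to logarithms. Once this is negligible relative to $m^{-1/2}$, we obtain an efficient centre and a calibrated Gaussian posterior. When it is polynomially larger, we prove that no nonnegative weighting improves on \eqref{eq:psi} by a power of $m$. The lower bound covers every classifier trained on $Z$, with any cross-fitting, clipping or tempering.

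\section{Background}

Weighted posteriors are loss-based updates in the sense of \citet{bissiri}, and \citet{miller} gives general conditions for their asymptotic normality. \citet{javurek} allow nonparametric nuisance estimates in such updates, by using an orthogonal loss and estimates that converge faster than $n^{-1/4}$. No uniform rate is available for a ratio that is merely bounded. \citet{zhang} treat a small target sample, but retain a parametric ratio.

For samples of comparable size, efficient weighting has a long history. It includes sieve classifiers \citep{hir}, calibration \citep{deville,chan}, and kernel balancing \citep{hmz}. The last needs no smoothness of the ratio, but its regression functions have more than $D/2$ derivatives. Root-$n$ estimation requires the smoothness of the ratio and that of the regression to sum to at least $D/2$ \citep{robins}, and higher-order influence functions attain this condition \citep{liu}. With a rough ratio and $\beta<D/2$, the remaining resource is a larger source sample.

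Matching uses that resource and keeps the weights nonnegative. \citet{ai} obtain a bias of order $n^{-1/D}$, improving to $n^{-2/D}$ under further smoothness and support conditions. The latter calls for $n\gg m^{D/4}$ however smooth the regression is. \citet{viel} studies matching on unbounded supports. Local polynomial versions of matching do exploit higher smoothness \citep{hm}, but their weights can be negative. Negative weights fall outside the framework of \citet{thomas}. The weighted sample is then no longer a probability distribution, log-concavity can be lost, and the posterior can be improper, as in a Gaussian scale model with a negative weighted sum of squares.

Our construction combines two existing devices: matching a point by a convex combination of its neighbours \citep{al}, and linear calibration \citep{deville}. Our lower bound starts from the test function $|x-y|^2$, which \citet{korovkin} used to show that positive linear operators approximate at best to second order. It also uses Poissonisation and moment matching, as in \citet{wu}. That a rough design can itself be the obstacle to functional estimation is shown in another problem by \citet{aronow}. To our knowledge, the rate \eqref{eq:psi} for $\beta>2$ is new both as an upper and as a lower bound.

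Section~\ref{sec:methods} describes the weights and Section~\ref{sec:theory} states the theorems. Section~\ref{sec:results} works out their consequences, and Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss their scope. Notation, assumptions and complete proofs are in the appendices.

\section{Methods}\label{sec:methods}

\subsection{Generalised Bayes and Reweighting}

Let $X_1,\dots,X_n$ be i.i.d.\ from $G$, and let $Z_i=Z(X_i)\in[0,1]^D$. The target is $dQ=r(Z)\,dG$, where $r=q/g$ and $g,q$ are the Lebesgue densities of $Z$ under $G,Q$. We also observe an independent i.i.d.\ sample $Z_1',\dots,Z_m'$ from $q$, with empirical measure $Q_m$. The choice $Z=X$ lets selection depend on the whole observation. In the registry example of \citet{thomas}, $Z$ is age and the outcome is recorded only in the source.

A \emph{weighting rule} is a measurable, possibly randomised, function of $(Z_i)_{i\le n}$ and $(Z_j')_{j\le m}$ that returns $w_1,\dots,w_n\ge0$ with $\sum_iw_i=n$. It is modular: it sees neither the statistical model nor any other variables. For a log-likelihood $\ell_\theta$ and prior density $\pi$, put
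\[
W=\frac1n\sum_{i=1}^nw_i\delta_{X_i},\qquad
\Pi_n(d\theta)\propto\pi(\theta)\exp(nW\ell_\theta)\,d\theta,\qquad
\hat\theta\in\arg\max_\theta W\ell_\theta .
\]
The estimand is $\theta^\star=\arg\max_\theta Q\ell_\theta$. Rescaling the weights does not change $\hat\theta$.

\subsection{Ratio Estimation}\label{sec:weights}

Given finite measures $\alpha,\alpha'$, the \emph{degree-$p$ tilt of $\alpha$ towards $\alpha'$} is $(1+u)\alpha$, where
\begin{equation}\label{eq:tilt}
u=\phi^\top\{\alpha(\phi\phi^\top)\}^{-1}(\alpha'\phi-\alpha\phi)
\end{equation}
and $\phi$ is any basis of the polynomials of degree at most $p$. The tilt and $\alpha'$ give the same integral to each such polynomial. Set $p=\max(1,\lfloor D/2\rfloor)$ and
\[
R=\lceil\log n\rceil,\quad
\frac1h=\Big\lfloor\Big(\frac n{\log^2n}\Big)^{1/D}\Big\rfloor,\quad
\rho=Rh,\quad
\frac1t=\Big\lfloor\min\Big\{\Big(\frac m{\log^2m}\Big)^{1/D},\frac1{R\rho}\Big\}\Big\rfloor .
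\]
Partition $[0,1]^D$ into \emph{fine} cubes of side $h$, and separately into \emph{coarse} cubes of side $t$. For a fine cube $S$, let $n_S$ count its source points, and let $S^+$ be the concentric cube of side $(2R+1)h$.

\begin{enumerate}
\item \textbf{Flatten.} Let the measure $\lambda$ give mass $h^D/n_S$ to each source point in $S$.
\item \textbf{Match.} Let $Z_j'\in S$. If $S^+\subset[0,1]^D$, call $j$ \emph{interior}. In that case $K_j^0$ is the normalised restriction of $\lambda$ to $S^+$, and $K_j$ is its degree-one tilt towards $\delta_{Z_j'}$. Otherwise $K_j=K_j^0$ is the uniform distribution on the source points in $S$.
\item \textbf{Calibrate.} For each coarse cube $U$, put $\alpha_U=m^{-1}\sum_{j:Z_j'\in U}K_j$. Let $(1+u_U)\alpha_U$ be its degree-$p$ tilt towards the restriction of $Q_m$ to $U$. Set $W=\sum_U(1+u_U)\alpha_U$.
\end{enumerate}
If a step is undefined or a weight is negative, take $w_i\equiv1$. We show that this has vanishing probability. Step~2 leaves only a second-order error. Step~3 can therefore remove its polynomial part by a tilt too small to change any sign.

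\subsection{Variance Calibration}\label{sec:calib}

Write $s_\theta=\nabla_\theta\ell_\theta$ and $H_\theta=-\nabla^2_\theta\ell_\theta$. Let $\hat\mu_i$ be the average of $s_{\hat\theta}$ over the source observations in the fine cube of $Z_i$. Put $\hat e_i=s_{\hat\theta}(X_i)-\hat\mu_i$, $\hat I=WH_{\hat\theta}$ and
\[
\hat V=\hat I^{-1}\Big\{\frac1{mn}\sum_iw_i\hat\mu_i\hat\mu_i^\top+\frac1{n^2}\sum_iw_i^2\hat e_i\hat e_i^\top\Big\}\hat I^{-1}.
\]
The \emph{calibrated posterior} $\widetilde\Pi_n$ is the image of $\Pi_n$ under $\theta\mapsto\hat\theta+\hat V^{1/2}(n\hat I)^{1/2}(\theta-\hat\theta)$. This affine adjustment of posterior draws follows \citet{shaby}.

\section{Theoretical Properties}\label{sec:theory}

Notation and assumptions are in Appendices~\ref{app:setup} and~\ref{app:assump}. Limits are taken as $m,n\to\infty$, at arbitrary relative speeds unless stated otherwise. Let $\nu=\min(m,n)$. We take $0<\beta\le p+1$, since a smoother function also has smoothness $p+1>D/2$. Define
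\[
\Delta_{m,n}=\rho^{\min(\beta,2)}\,t^{\max(\beta-2,0)}.
\]
For $m\le n$ we have $\Delta_{m,n}\le C\psi_{m,n}(\log n)^C$.

\begin{thm}[Balance with nonnegative weights]\label{thm:balance}
Under Assumption~\ref{A:overlap}, the construction of Section~\ref{sec:weights} succeeds on an event $\mathcal E$ with $\Pp(\mathcal E)\to1$, and
\[
\E\Big[\one_{\mathcal E}\sup_{\|f\|_\beta\le1}|Wf-Q_mf|\Big]\le C\Delta_{m,n}.
\]
Both statements are uniform over the densities $g,q$ allowed by the assumption.
\end{thm}

\noindent\emph{Proof sketch.} Step~3 lets us subtract a Taylor polynomial from $f$ on each coarse cube. For $\beta>2$ the remainder has curvature $O(t^{\beta-2})$. Step~2 moves mass a distance $O(\rho)$ while preserving its mean, which costs $O(\rho^2t^{\beta-2})$. Appendix~\ref{app:balance} has the details.

\medskip
Let $\mu(z)=\E_G[s_{\theta^\star}(X)\mid Z=z]$, $e=s_{\theta^\star}-\mu(Z)$, $I=QH_{\theta^\star}$, and
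\[
\Omega_Q=Q(\mu\mu^\top),\qquad \Omega_G=G(r^2ee^\top),\qquad
V=I^{-1}\Big(\frac{\Omega_Q}m+\frac{\Omega_G}n\Big)I^{-1}.
\]

\begin{thm}[Asymptotic normality and posterior Gaussianity]\label{thm:bvm}
Under Assumptions~\ref{A:overlap}--\ref{A:smooth}, the weights of Section~\ref{sec:weights} have the following properties.
\begin{enumerate}
\item[(i)] $\hat\theta-\theta^\star=I^{-1}\{Q_m\mu+P_n(re)\}+\Op(\Delta_{m,n})+\op(\nu^{-1/2})$.
\item[(ii)] $\|\Pi_n-\mathcal N(\hat\theta,I^{-1}/n)\|_{\mathrm{TV}}\xrightarrow{\Pp}0$.
\item[(iii)] If $\sqrt\nu\,\Delta_{m,n}\to0$ and the eigenvalues of $\nu V$ stay bounded away from zero, then
\[
V^{-1/2}(\hat\theta-\theta^\star)\xrightarrow{d}\mathcal N(0,\Id),\qquad
\|\widetilde\Pi_n-\mathcal N(\hat\theta,V)\|_{\mathrm{TV}}\xrightarrow{\Pp}0 .
\]
Equal-tailed credible intervals from $\widetilde\Pi_n$ for any nonzero linear combination of $\theta$ then have asymptotically nominal coverage.
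\end{enumerate}
\end{thm}

\noindent\emph{Proof sketch.} Theorem~\ref{thm:balance} replaces $W\mu$ by $Q_m\mu$. Each target point is spread over many source points, which allows $We$ to be replaced by $P_n(re)$. Nonnegativity gives uniform laws of large numbers by bracketing. The argument is completed in Appendix~\ref{app:bvm}.

\medskip
For the converse, the Gaussian location model suffices. Let $X=(Z,Y)$ with $Y=f(Z)$, and let $\ell_\theta(X)=-(Y-\theta)^2/2$ for $\theta\in\R$. Then $\theta^\star=Qf$ and $\hat\theta=Wf$. Let $\mathcal P_\beta$ consist of all $(g,q,f)$ that satisfy Assumption~\ref{A:overlap} and $\|f\|_\beta\le1$. With a Gaussian prior, every member satisfies Assumptions~\ref{A:overlap}--\ref{A:smooth}. By Theorem~\ref{thm:balance}, our weights give $\hat\theta-\theta^\star=\Op(m^{-1/2}+\Delta_{m,n})$ uniformly over $\mathcal P_\beta$.

\begin{thm}[Lower bound for every nonnegative weighting]\label{thm:lower}
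Let $0<\beta<D/2$ and $\kappa=1+(D-2\beta)/\{2\min(\beta,2)\}$. Let $n=\lceil m^\gamma\rceil$ with $1\le\gamma<\kappa$. For every $\varepsilon>0$,
\[
\liminf_{m\to\infty}\ \inf_{\text{weighting rules}}\ \sup_{\mathcal P_\beta}\
\Pp\big(\hat\theta-\theta^\star\ge m^{-\varepsilon}\psi_{m,n}\big)\ge\frac1{48}.
\]
\end{thm}

\noindent\emph{Proof sketch.} We draw $(g,q,f)$ at random so that two things hold with high probability. First, $Qf\le-m^{-\varepsilon}\psi_{m,n}$. Second, given both samples of $Z$, the conditional mean of $f$ is nonnegative at every source point. Every nonnegative weighted average of $f$ then has nonnegative conditional mean, and so overshoots with probability bounded below. Appendix~\ref{app:lower} gives the construction.

\begin{cor}[The required source sample size]\label{cor}
If $\beta>D/2$, the condition $\sqrt\nu\,\Delta_{m,n}\to0$ holds for all $m,n\to\infty$. If $\beta\le D/2$ and $n\ge m^\gamma$ for some $\gamma>\kappa$, it also holds. If $n=\lceil m^\gamma\rceil$ with $1\le\gamma<\kappa$, no weighting rule makes $\hat\theta$ root-$m$ consistent uniformly over $\mathcal P_\beta$.
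\end{cor}

\begin{proof}
We have $\Delta_{m,n}\le t^\beta\le C\nu^{-\beta/D}(\log\nu)^C$, which gives the first claim. For $n=\lceil m^\gamma\rceil$ with $\gamma\ge1$, equation~\eqref{eq:psi} gives
\[
\sqrt m\,\psi_{m,n}\asymp m^{(\kappa-\gamma)\min(\beta,2)/D}.
\]
The second claim follows because $\psi_{m,n}(\log n)^C$ is eventually decreasing in $n$. The third follows from Theorem~\ref{thm:lower} with $\varepsilon$ small.
\end{proof}

\begin{remark}[Signed weights]\label{rem:signed}
If negative weights are allowed, local polynomial matching has imbalance $O(\rho^\beta)$ for every $\beta\le p+1$. We verify this standard fact at the end of Appendix~\ref{app:balance}. Root-$m$ consistency over $\mathcal P_\beta$ then needs only $\gamma>D/(2\beta)$. For $2<\beta<D/2$ and $D/(2\beta)<\gamma<\kappa$, the failure in Corollary~\ref{cor} is therefore caused by nonnegativity alone.
\end{remark}

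\section{Results}\label{sec:results}

\subsection{Sample Size Exponents}

Table~\ref{tab} evaluates the exponents. With twelve selection variables and four derivatives, the matching bound requires $n$ of roughly $m^3$. Our weights require $m^2$, and no nonnegative weights can lower that exponent. Signed weights require $m^{3/2}$.

\begin{table}[ht]
\centering
\caption{Exponents above which $n=m^\gamma$ gives root-$m$ estimation.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$D$ & $\beta$ & Second-order matching, $D/4$ & Optimal nonnegative, $\kappa$ & Signed, $D/(2\beta)$\\
\midrule
8 & 2 & 2 & 2 & 2\\
8 & 3 & 2 & 3/2 & 4/3\\
12 & 4 & 3 & 2 & 3/2\\
20 & 5 & 5 & 7/2 & 2\\
20 & 8 & 5 & 2 & 5/4\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Efficiency and Coverage}

Suppose the conditions of Theorem~\ref{thm:bvm}(iii) hold. For $m\asymp n$, the matrix $V$ is the semiparametric efficiency bound for an unknown ratio \citep{cht}. If $n/m\to0$, then $nV\to I^{-1}\Omega_GI^{-1}$. This is no larger than the known-weight covariance $I^{-1}JI^{-1}$ of \citet{thomas}, because $J=\Omega_G+G(r^2\mu\mu^\top)$.

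If $m/n\to0$, then $mV\to I^{-1}\Omega_QI^{-1}$, the covariance one would obtain if the law of $X$ given $Z$ were known. By part~(ii) the raw posterior still has width $n^{-1/2}$, so the coverage of its equal-tailed intervals tends to zero. The adjustment of Section~\ref{sec:calib} restores nominal coverage.

\section{Discussion}\label{sec:discussion}

Our hypotheses and those of \citet{thomas} are not nested. They permit general sample spaces and unbounded ratios, provided the ratio is known or correctly parametrised. We permit any ratio, provided the two densities are bounded above and below on a cube and $\mu$ has some smoothness. When $Z=X$ we have $e=0$, and the leading term in Theorem~\ref{thm:bvm}(i) is that of the target-only estimator. Without a selection model, the first-order value of the source lies in the variables that the target sample lacks.

The bounds determine exponents. They leave a factor $m^{o(1)}$ undetermined, and with it the case $\gamma=\kappa$. The lower bound is a worst-case statement about modular rules. It does not apply to weights that may depend on the score, and it uses rough densities. We have not determined the optimal exponent for nonnegative weights when the ratio is also smooth.

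\section{Conclusion}\label{sec:conclusion}

An IPW posterior can have an efficient centre and calibrated uncertainty with no selection model, no separate training sample, and a target sample much smaller than the source. Below smoothness $D/2$, the source sample it requires has size $m^{\kappa+o(1)}$.

\appendix

\section{Setup and Notation for Theorem Proofs}\label{app:setup}

We write $\alpha F=\int F\,d\alpha$, and $P_n$ is the empirical measure of $\mathbf X=(X_1,\dots,X_n)$. The $Z_i$ are almost surely distinct, so measures on them are identified with measures on the $X_i$. The norm $\|f\|_\beta$ is the largest of the suprema of the partial derivatives of order at most $\lceil\beta\rceil-1$ and the H\"older constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of top order. Constants $c,C>0$ do not depend on $m,n$ and may change between lines. We take $m,n$ sufficiently large throughout. Note that $\rho/t\le1/R$, $nh^D\ge\log^2n$, $mt^D\ge\log^2m$ and $t\to0$.

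\section{Assumptions}\label{app:assump}

\begin{assump}[Overlap]\label{A:overlap}
For a fixed $B>1$, we have $B^{-1}\le g,q\le B$ on $[0,1]^D$.
\end{assump}

\begin{assump}[Model and prior]\label{A:model}
The function $Q\ell_\theta$ has a unique maximiser $\theta^\star$, interior to $\Theta\subset\R^d$, and $G|\ell_{\theta^\star}|<\infty$. On a closed ball $N\subset\Theta$ around $\theta^\star$, the map $\theta\mapsto\ell_\theta(x)$ is twice continuously differentiable, with $G\sup_N\|s_\theta\|^2<\infty$ and $G\sup_N\|H_\theta\|<\infty$. The matrix $I$ is positive definite. One of the following holds:
\begin{itemize}
\item $\Theta$ is compact, $\ell_\theta(x)$ is continuous in $\theta$, and $G\sup_\Theta|\ell_\theta|<\infty$;
\item $\Theta$ is convex and $\ell_\theta(x)$ is concave in $\theta$.
\end{itemize}
The prior is proper, with a density that is continuous and positive at $\theta^\star$.
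\end{assump}

\begin{assump}[Conditional score]\label{A:smooth}
Each coordinate of $\mu$ has finite $\|\cdot\|_\beta$ norm.
\end{assump}

\section{Balance with nonnegative weights: Proof of Theorem \ref{thm:balance}}\label{app:balance}

\begin{proof}
We first control the two tilts, and then bound the imbalance.

\medskip\noindent\textbf{(i) The event $\mathcal E$.}
Let $\mathcal E_1$ be the event that $|n_S/\{nG(Z\in S)\}-1|\le(\log n)^{-1/4}$ for every fine cube. Bernstein's inequality gives $\Pp(\mathcal E_1^c)\le2n\exp(-c\log^{3/2}n)$.

For a coarse cube $U$ with centre $z_U$, let $\phi_U$ list the monomials of degree at most $p$ in $(z-z_U)/t$. Since $q\ge1/B$, we have $Q(\one_U\phi_U\phi_U^\top)\succeq2c_0t^D\Id$ for a constant $c_0>0$. Let $\mathcal E_2$ be the event that, for every $U$,
\[
Q_m(U)\le2Bt^D,\qquad Q_m(\one_U\phi_U\phi_U^\top)\succeq c_0t^D\Id .
\]
The entries of $\one_U\phi_U\phi_U^\top$ are bounded by one and have variance at most $Bt^D$. Entrywise Bernstein bounds give $\Pp(\mathcal E_2^c)\le Cm\exp(-c\log^2m)$. We work on $\mathcal E=\mathcal E_1\cap\mathcal E_2$.

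\medskip\noindent\textbf{(ii) The tilts.}
For interior $j$, the measure $K_j^0$ gives equal mass to each fine cube in $S^+$. It can thus be coupled to the uniform law on $S^+$ by moves of length at most $\sqrt D\,h$. Centre coordinates at the centre of $S$ and divide them by $\rho$. In these coordinates the degree-one Gram matrix of $K_j^0$ is within $C/R$ of that of the uniform law on $[-1,1]^D$. Also, the mean of $K_j^0$ is within $C/R$ of $Z_j'$. By \eqref{eq:tilt}, the tilting polynomial is at most $C/R$ in absolute value on $S^+$. So $K_j$ is a probability measure with mean $Z_j'$, supported within $C\rho$ of $Z_j'$.

Put $a_j=(\rho/t)^2$ for interior $j$ and $a_j=h/t$ otherwise, and let $\bar a=m^{-1}\sum_ja_j$. An index is non-interior with probability at most $C\rho$, so
\begin{equation}\label{eq:abar}
\E\bar a\le(\rho/t)^2+C\rho h/t\le C(\rho/t)^2 .
\end{equation}
For $Z_j'\in U$, Taylor's theorem gives $\|K_j\phi_U-\phi_U(Z_j')\|\le Ca_j$. The matrices $\alpha_U(\phi_U\phi_U^\top)$ and $Q_m(\one_U\phi_U\phi_U^\top)$ differ by at most $C(\rho/t)t^D$, so the former is at least $c_0t^D\Id/2$. By \eqref{eq:tilt},
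\begin{equation}\label{eq:u}
\sup_{\operatorname{supp}\alpha_U}|u_U|\le\frac C{mt^D}\sum_{j:Z_j'\in U}a_j\le\frac CR .
\end{equation}
Hence $W$ is nonnegative. It has mass one because tilts match constants.

\medskip\noindent\textbf{(iii) The imbalance.}
Let $\|f\|_\beta\le1$. Let $f_U$ be $f$ minus its Taylor polynomial at $z_U$ of degree $\lceil\beta\rceil-1\le p$. Step~3 gives
\begin{equation}\label{eq:decomp}
Wf-Q_mf=\sum_U\alpha_U(u_Uf_U)+\frac1m\sum_U\sum_{j:Z_j'\in U}\{K_jf_U-f_U(Z_j')\}.
\end{equation}
Within distance $Ct$ of $z_U$ we have $|f_U|\le Ct^\beta$. The mass of $\alpha_U$ is $Q_m(U)\le2Bt^D$. By \eqref{eq:u}, the first sum is therefore at most $Ct^\beta\bar a$ in absolute value.

If $\beta>2$, then $\|\nabla f_U\|\le Ct^{\beta-1}$ and $\|\nabla^2f_U\|\le Ct^{\beta-2}$ on the same region. Each term in braces is then at most $Ct^\beta a_j$ in absolute value, using the mean of $K_j$ when $j$ is interior. Now \eqref{eq:abar} gives the bound $C\rho^2t^{\beta-2}$.

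If $\beta\le2$, the interior terms are at most $C\rho^\beta$, again using the mean when $\beta>1$. The other terms are at most $Ch^{\min(\beta,1)}$. The expected total is at most
\[
C\{t^\beta(\rho/t)^2+\rho^\beta+\rho h^{\min(\beta,1)}\}\le C\rho^\beta .
\]
None of these bounds depends on $f$.
\end{proof}

For Remark~\ref{rem:signed}, take a block of $(2R+1)^D$ fine cubes that lies in $[0,1]^D$ and contains $Z_j'$. Tilt the normalised restriction of $\lambda$ to this block towards $\delta_{Z_j'}$, with degree $p$. The coupling in (ii) bounds the Gram matrix below, so the resulting signed measure has total variation at most $C$. It reproduces polynomials of degree $p$ at $Z_j'$, and so integrates $f$ to $f(Z_j')+O(\rho^\beta)$. Averaging over $j$ gives the claim.

\section{Asymptotic normality and calibration: Proof of Theorem \ref{thm:bvm}}\label{app:bvm}

\begin{lem}\label{lem}
Suppose Assumption~\ref{A:overlap} holds. If $d_1,\dots,d_n\ge0$ are functions of $\mathbf X$, then
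\begin{equation}\label{eq:dom}
\E\Big[\one_{\mathcal E}\Big(\frac1n\sum_iw_id_i+\frac\nu{n^2}\sum_iw_i^2d_i\Big)\Big]
\le C\,\E\Big[\one_{\mathcal E_1}\frac1n\sum_id_i\Big].
\end{equation}
For every fixed $F\in L^1(G)$,
\begin{equation}\label{eq:stab}
\frac\nu{n^2}\sum_i\{w_i-r(Z_i)\}^2|F(X_i)|\xrightarrow{\Pp}0,\qquad WF\xrightarrow{\Pp}QF .
\end{equation}
\end{lem}

\begin{proof}
Put $w_i^0=(n/m)\sum_jK_j^0(\{Z_i\})$. Both tilts are $O(1/R)$, so $|w_i-w_i^0|\le Cw_i^0/R$ on $\mathcal E$. Let $k(z',\cdot)$ be the uniform density on the cube, $S^+$ or $S$, that Step~2 assigns to a target point $z'$. Then $k\le h^{-D}$ and $\int k(z',z)\,dz'\le2$. For $Z_i\in S$,
\[
w_i^0=\frac{nh^D}{n_S}\cdot\frac1m\sum_jk(Z_j',Z_i).
\]
Let $r_n(z)$ be $\int k(z',z)q(z')\,dz'$ divided by the average of $g$ over the fine cube of $z$. It is at most $2B^2$. For $z\in(0,1)^D$ its numerator is eventually the average of $q$ over the block $S^+$ around $z$. Hence $r_n\to r$ almost everywhere, by Lebesgue differentiation. On $\mathcal E_1$, uniformly in $i$,
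\[
\E[w_i^0\mid\mathbf X]=r_n(Z_i)+o(1),\qquad
\operatorname{Var}(w_i^0\mid\mathbf X)\le\frac C{mh^D}\le\frac{Cn}{m\log^2n}.
\]
In particular $\E[(w_i^0)^2\mid\mathbf X]\le Cn/\nu$, and \eqref{eq:dom} follows. The same bounds give
\[
\frac\nu n\,\E\big[\one_{\mathcal E}\{w_i-r(Z_i)\}^2\mid\mathbf X\big]\le C(r_n-r)^2(Z_i)+o(1).
\]
Dominated convergence yields the first part of \eqref{eq:stab}.

By \eqref{eq:dom} and $r\le B^2$, it suffices to prove the second part on a dense subset of $L^1(G)$. Take $F=f(Z)+F_0$, with $f$ smooth, $F_0$ bounded and $\E_G[F_0\mid Z]=0$. Theorem~\ref{thm:balance} gives $Wf\to Qf=QF$ in probability. Given both samples of $Z$, the variable $WF_0$ has mean zero and variance at most $Cn^{-2}\sum_iw_i^2=\Op(1/\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bvm}]
A family of functions that is continuous in a compact parameter and has an integrable envelope has finite $L^1(G)$ bracketing numbers \citep[Example 19.8]{vdv}. Since $W\ge0$ and $r\le B^2$, applying \eqref{eq:stab} to the brackets gives uniform convergence in probability. Thus $W\ell_\theta\to Q\ell_\theta$ and $WH_\theta\to QH_\theta$ uniformly on $N$. In the compact case the first convergence is uniform on $\Theta$.

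Write $\mathcal L_n(\theta)=-W\ell_\theta$. For each small $\delta>0$ there is $c>0$ such that, with probability tending to one,
\begin{equation}\label{eq:sep}
\inf_{\|\theta-\theta^\star\|\ge\delta}\mathcal L_n(\theta)\ge\mathcal L_n(\theta^\star)+c .
\end{equation}
In the concave case this holds first on the sphere of radius $\delta$, and then outside it by convexity of $\mathcal L_n$. So $\hat\theta$ is consistent, and $Ws_{\hat\theta}=0$ with probability tending to one.

\medskip\noindent\textbf{(i) Expansion.}
Integrating the Hessian from $\theta^\star$ to $\hat\theta$ gives $\hat\theta-\theta^\star=\{I+\op(1)\}^{-1}(W\mu+We)$. By Theorem~\ref{thm:balance}, $W\mu=Q_m\mu+\Op(\Delta_{m,n})$. Given both samples of $Z$, the vector $We-P_n(re)$ has mean zero and mean squared norm
\[
n^{-2}\sum_i\{w_i-r(Z_i)\}^2\,\E[\|e(X_i)\|^2\mid Z_i].
\]
This is $\op(1/\nu)$ by \eqref{eq:stab}. Finally, $Q\mu=Qs_{\theta^\star}=0$ and $G(re)=0$, so $Q_m\mu+P_n(re)=\Op(\nu^{-1/2})$. This proves (i).

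\medskip\noindent\textbf{(ii) Posterior Gaussianity.}
We use the usual Laplace argument \citep{miller,thomas}. Choose $\delta$ so that, on the $\delta$-ball around $\theta^\star$, the prior density is bounded and $\nabla^2\mathcal L_n\succeq I/2$ with probability tending to one. The posterior density of $v=\sqrt n(\theta-\hat\theta)$ is proportional to
\[
\pi(\hat\theta+v/\sqrt n)\exp\big[-n\{\mathcal L_n(\hat\theta+v/\sqrt n)-\mathcal L_n(\hat\theta)\}\big].
\]
This converges in probability to $\pi(\theta^\star)\exp(-v^\top Iv/2)$, uniformly on compact sets. For $\theta$ in the $\delta$-ball it is at most $C\exp(-v^\top Iv/4)$. By \eqref{eq:sep}, its integral over the remaining $v$ is at most $n^{d/2}\exp(-cn)$. The convergence therefore holds in $L^1$, which proves (ii).

\medskip\noindent\textbf{(iii) Calibration.}
The vectors $\sqrt m\,Q_m\mu$ and $\sqrt n\,P_n(re)$ are independent, with limits $\mathcal N(0,\Omega_Q)$ and $\mathcal N(0,\Omega_G)$. The normal limit follows from (i) along any subsequence on which $\nu/m$ and $\nu/n$ converge, and hence along the whole sequence.

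We next show that $\nu(\hat V-V)\to0$ in probability. Let $\omega_\delta=\sup_{\|\theta-\theta^\star\|\le\delta}\|s_\theta-s_{\theta^\star}\|^2$. Let $\bar\omega_i$ and $\bar e_i$ be the averages of $\omega_\delta$ and $e$ over the source observations in the fine cube of $Z_i$. When $\|\hat\theta-\theta^\star\|\le\delta$,
\[
\|\hat\mu_i-\mu(Z_i)\|^2+\|\hat e_i-e(X_i)\|^2\le Cd_i,\qquad
d_i=\omega_\delta(X_i)+\bar\omega_i+\|\bar e_i\|^2+h^{2\min(\beta,1)}.
\]
On $\mathcal E_1$ every $n_S$ is at least $c\log^2n$. Conditioning on the $Z_i$ gives
\[
\E\Big[\one_{\mathcal E_1}\frac1n\sum_id_i\Big]\le2G\omega_\delta+\frac{C\,G\|e\|^2}{\log^2n}+o(1).
\]
Dominated convergence gives $G\omega_\delta\to0$ as $\delta\to0$. By \eqref{eq:dom}, consistency and Cauchy--Schwarz, replacing $\hat\mu_i,\hat e_i$ by $\mu(Z_i),e(X_i)$ changes $\nu\hat V$ by $\op(1)$. By \eqref{eq:stab}, Cauchy--Schwarz and the law of large numbers,
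\[
W(\mu\mu^\top)=\Omega_Q+\op(1),\qquad
\frac\nu{n^2}\sum_iw_i^2e(X_i)e(X_i)^\top=\frac\nu n\Omega_G+\op(1).
\]
Since $\hat I\to I$ in probability, $\nu(\hat V-V)=\op(1)$.

By (ii), $\Pi_n$ is within $\op(1)$ of $\mathcal N(\hat\theta,\hat I^{-1}/n)$ in total variation. So $\widetilde\Pi_n$ is within $\op(1)$ of $\mathcal N(\hat\theta,\hat V)$, and hence of $\mathcal N(\hat\theta,V)$. Its standardised marginal quantiles converge to normal quantiles, which gives the coverage statement.
\end{proof}

\section{The cost of nonnegativity: Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
We construct a distribution on $\mathcal P_\beta$ and bound the average error probability of an arbitrary rule.

\medskip\noindent\textbf{(i) Scales.}
Since $\gamma<\kappa$, we may decrease $\varepsilon$ so that $\sqrt m\,\psi_{m,n}^{1+\varepsilon}\to\infty$. Let $b$ be the largest integer power of two not exceeding $n^{-(1+\varepsilon)/D}$. If $\beta\le2$, set $a=b$. Otherwise let $a$ be the largest integer power of two not exceeding $m^{-(1+\varepsilon)/D}$. Partition $[0,1]^D$ into \emph{cells} of side $a$, and each cell into \emph{subcells} of side $b$. Put
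\[
\delta=(b/a)^2\le1,\qquad \eta=4ma^D\le4m^{-\varepsilon},\qquad \eta_0=4nb^D\to0 .
\]
Then
\begin{equation}\label{eq:scales}
\delta a^\beta=b^2a^{\beta-2}\asymp\psi_{m,n}^{1+\varepsilon},\qquad \sqrt m\,\delta\to\infty .
\end{equation}

Fix $\tau\in(0,1/4]$ with $\{(1+\tau)/(1-\tau)\}^2\le B$, and an integer $L>1/\varepsilon$. Let $T$ be uniform on $[1-\tau,1+\tau]$. The Gram matrix of $1,T,\dots,T^L$ is invertible. There is therefore a fixed polynomial $\varpi$ with
\begin{equation}\label{eq:moments}
\E[\varpi(T)T^k]=\one\{k=1\},\qquad k=0,\dots,L .
\end{equation}

\medskip\noindent\textbf{(ii) The random densities and regression.}
We repeat the following construction independently in every cell, using local coordinates $x,y\in[0,1]^D$. Give each subcell $S$ an independent uniform sign $\sigma_S$, and put $\tilde g=1+\tau\sigma_S$ on $S$. Let $\sigma^+(x)$ be the sum of the signs of those subcells of the cell that equal or touch the subcell of $x$. There are at most $3^D$ of them. Define
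\[
\Lambda(x,y)=|x-y|^2+\delta\{\sigma^+(x)/\tau-1/2\}=\sum_{l=0}^{D+1}u_l(x)v_l(y),
\]
where
\[
u(x)=\big(|x|^2+\delta\{\sigma^+(x)/\tau-1/2\},\ x,\ 1\big),\qquad v(y)=(1,\,-2y,\,|y|^2).
\]
Choose a constant $\tau'>0$ such that $\tau'\sum_l|u_l|\le\tau$ always. Draw a copy of $T$ and uniform signs $\xi_0,\dots,\xi_{D+1},\zeta$, independently of each other and of the $\sigma_S$. Put
\[
A(x)=1+\tau'\sum_l\xi_lu_l(x),\qquad \bar A=\int_{[0,1]^D}A,\qquad \Phi(y)=\frac1{\tau'}\sum_l\xi_lv_l(y).
\]
Averaging over the $\xi_l$ alone gives
\begin{equation}\label{eq:xi}
\E_\xi[A(x)\Phi(y)]=\Lambda(x,y).
\end{equation}
Set
\[
\tilde q(x)=TA(x),\qquad F(y)=\exp(\eta T\bar A)\,\varpi(T)\,\Phi(y).
\]
The function $F$ is a quadratic polynomial with bounded coefficients, so $|F|\le C_1$ for a constant $C_1$. Fix a nonzero smooth $\chi\ge0$ with compact support in $(0,1)^D$, and put
\[
f(y)=c_1a^\beta\chi(y)\{F(y)+C_1\zeta\}.
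\]
These pieces have disjoint supports, and their derivatives of order $j$ in the original coordinates are $O(c_1a^{\beta-j})$. Thus $\|f\|_\beta\le1$ for a small constant $c_1>0$. Both $\tilde g$ and $\tilde q$ take values in $[(1-\tau)^2,(1+\tau)^2]\subset[1/2,2]$. Let $g,q$ be their normalisations over the whole cube. Then $(g,q,f)\in\mathcal P_\beta$.

\medskip\noindent\textbf{(iii) The estimand is negative.}
Expand the exponential in $F$. By \eqref{eq:moments}, the terms of orders $1,\dots,L-1$ in $\eta$ contribute nothing to $\E[\tilde q(y)F(y)]$. Using \eqref{eq:xi} for the term of order zero,
\[
\E[\tilde q(y)F(y)]=\E\Lambda(y,y)+O(\eta^L)=-\delta/2+O(\eta^L).
\]
Here $\eta^L=o(1/m)=o(\delta)$. Since $\zeta$ is centred and independent, $\E\int\tilde qf\le-c\delta a^\beta$. The cells are independent and each contributes $O(a^{\beta+D})$ to the integral. Its standard deviation is thus at most $Ca^{\beta+D/2}\le Ca^\beta m^{-1/2}$, which is $o(\delta a^\beta)$ by \eqref{eq:scales}. As $\int\tilde q\le2$, Chebyshev's inequality gives
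\begin{equation}\label{eq:neg}
\Pp(Qf\le-c\delta a^\beta)\to1 .
\end{equation}

\medskip\noindent\textbf{(iv) Poissonisation.}
Given the variables above, draw independent source and target Poisson processes with intensities $4n\tilde g$ and $4m\tilde q$. With probability tending to one they contain at least $n$ and $m$ points. In that case, apply the rule to uniformly chosen ordered subsets of these sizes. Conditionally on the latent variables and on there being enough points, these subsets are independent i.i.d.\ samples from $g$ and $q$. If there are too few points, set $W=0$.

Let $\mathcal S$ denote the source process. Let $\mathcal D$ consist of both processes and all auxiliary randomisation. Then $W$ is a $\mathcal D$-measurable nonnegative measure on the source points. The Poisson likelihood factorises over cells, so the latent variables of different cells remain independent given $\mathcal D$.

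\medskip\noindent\textbf{(v) The conditional mean is nonnegative at every source point.}
If subcell $S$ contains $N_S$ source points, Bayes' rule gives
\[
\E[\sigma_S\mid\mathcal S]=\tanh(N_S\operatorname{artanh}\tau-\eta_0\tau)\ge\tau(\one\{N_S\ge1\}-\eta_0),
\]
because $\tanh$ is increasing and $1$-Lipschitz. Take $m$ large enough that $3^D\eta_0\le1/2$. Let $y$ be a source point and $x$ any point of the same cell.
\begin{itemize}
\item If $|x-y|^2<\delta$, their subcells touch or coincide, so $\E[\sigma^+(x)\mid\mathcal S]\ge\tau/2$.
\item If $|x-y|^2\ge\delta$, we still have $\E[\sigma^+(x)\mid\mathcal S]\ge-\tau/2$.
\end{itemize}
In both cases
\begin{equation}\label{eq:pos}
\E[\Lambda(x,y)\mid\mathcal S]\ge0 .
\end{equation}

Suppose the cell contains the target points $x_1,\dots,x_k$. Their likelihood is proportional to $\exp(-\eta T\bar A)\,T^k\prod_jA(x_j)$, and its exponential factor cancels the one in $F$. Holding the $x_j$ fixed, Bayes' rule shows that $\E[F(y)\mid\mathcal D]$ is a positive multiple of
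\[
\E[\varpi(T)T^k]\ \E\Big[\Phi(y)\prod_{j=1}^kA(x_j)\Bigm|\mathcal S\Big].
\]
For $k\le L$ with $k\ne1$, this is zero by \eqref{eq:moments}. For $k=1$ it is nonnegative by \eqref{eq:xi} and \eqref{eq:pos}. The probability that some cell contains more than $L$ target points is at most $a^{-D}(2\eta)^{L+1}=8m(2\eta)^L\to0$. The signs $\zeta$ are independent of $\mathcal D$ and of all other latent variables. Since $W\ge0$ and $\chi\ge0$, we conclude that
\begin{equation}\label{eq:mean}
\Pp\big(\E[Wf\mid\mathcal D]\ge0\big)\to1 .
\end{equation}

\medskip\noindent\textbf{(vi) From means to probabilities.}
Work conditionally on $\mathcal D$. Write $\Xi=Wf-\E[Wf\mid\mathcal D]=\sum_U\Xi_U$, a sum of independent centred terms indexed by the cells. Put $M_U=c_1C_1a^\beta W(\one_U\chi)$, with $\chi$ in the local coordinates of $U$. Then $|\Xi_U|\le3M_U$, and the sign $\zeta$ ensures that $\E\Xi_U^2\ge M_U^2$. Hence $\E\Xi_U^4\le9(\E\Xi_U^2)^2$, and so $\E\Xi^4\le12(\E\Xi^2)^2$.

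If $\E\Xi^2>0$, the H\"older and Cauchy--Schwarz inequalities give
\[
\frac{(\E\Xi^2)^{3/2}}{(\E\Xi^4)^{1/2}}\le\E|\Xi|=2\,\E\max(\Xi,0)\le2\{\E\Xi^2\ \Pp(\Xi\ge0)\}^{1/2}.
\]
Thus $\Pp(\Xi\ge0\mid\mathcal D)\ge1/48$. The same bound is trivial when $\E\Xi^2=0$.

Combining this with \eqref{eq:neg} and \eqref{eq:mean},
\[
\Pp(Wf-Qf\ge c\delta a^\beta)\ge1/48-o(1),
\]
where the $o(1)$ term does not depend on the rule. By (iv), the same bound holds with fixed sample sizes on average over $(g,q,f)$, and hence for the supremum over $\mathcal P_\beta$. Finally, \eqref{eq:scales} and $\psi_{m,n}\ge m^{-1/2}$ give $c\delta a^\beta\ge m^{-\varepsilon}\psi_{m,n}$ for large $m$.
\end{proof}

\end{document}
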